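\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Nonconcave infinite horizon problems on time scales]{Sharp necessary
optimality conditions for nonconcave infinite horizon variational problems
on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study weak maximizers of infinite horizon variational problems on an
arbitrary time scale, for Lagrangians that contain a nabla indefinite integral.
We obtain an Euler--Lagrange system and a transversality condition with no
concavity, convergence or growth assumption. The transversality condition
involves only the first derivatives of the data along the maximizer and
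pointwise bounds for the Taylor remainders. For normal extremals, we prove
that no stronger necessary condition can be expressed in these terms.
\end{abstract}

\maketitle

% --------------------------------

\section{Introduction}

The calculus on time scales treats differential and difference equations within
one theory \cite{BP1,BP2}, and variational problems have been studied in this
setting on both bounded and unbounded intervals \cite{DT,MMT,MT}.
Our subject is the problem
\begin{equation}
\label{eq:P}
\int_a^\infty L\left(t,x^\rho(t),x^\nabla(t),z(t)\right)\nabla t
\longrightarrow\max,\qquad x(a)=x_a,
\end{equation}
where $x(t)\in\mathbb{R}^n$ and
\begin{equation}
\label{eq:z}
z(t)=\int_a^t g\left(\tau,x^\rho(\tau),x^\nabla(\tau)\right)\nabla\tau
\in\mathbb{R}^m .
\end{equation}
Since the integral in \eqref{eq:P} need not exist, maximality is understood in
the weak overtaking sense. For $m=1$, Dryl and Torres \cite[Theorem~3.4]{DT}
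derive an Euler--Lagrange system and a transversality condition from three
hypotheses on the interchange of limits along the lines
$x_\star+\varepsilon p$. These hypotheses are restrictive. The first one alone
forces the momentum in their transversality condition to vanish at all times
after $\sigma(a)$ (Remark~\ref{rem:DT}).

More is known in continuous and in discrete time. Halkin \cite{Halkin} proved
the maximum principle without asymptotic assumptions and showed that the usual
transversality conditions may fail. Michel \cite{Michel} characterized weak
maximality for concave discrete problems, and Kamihigashi \cite{Kami}
obtained a nonconcave version of the necessity part from difference quotients
along lines. Under growth or uniform differentiability assumptions, the costate
is given by an explicit integral \cite{AK,AV,Belyakov}. The closest result to
ours in generality is due to Khlopin \cite{Khlopin}. It needs no asymptotic
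assumption, and places the initial costate in the convex hull of limiting
gradients of the payoff, computed with the control frozen.

We remove all three hypotheses of \cite{DT}, on every time scale and for every
$m$, assuming only smoothness of $L$ and $g$. The conclusion must then take a
different form. Our transversality condition says that the adjoint system can
be solved by functions of bounded support, up to an error that is arbitrarily
small over the whole half-line when measured against the curvature of $L$ and
$g$. For normal extremals the condition is best possible: it holds exactly when
the extremal is a weak maximizer of some problem with the same first
derivatives and the same curvature bound. It can reject an extremal that
satisfies the conditions of Halkin and Khlopin and is locally maximal on every
line (Example~\ref{ex}). Khlopin's condition uses gradients away from the
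optimal path, and we do not claim that ours always implies it.

The difficulty lies in the nonlinearity of \eqref{eq:z}. A second order error in
$z$ persists forever and may cause an infinite loss, so that neither
differentiation along lines nor convex duality is enough. We construct better
paths by a fixed point argument, in the form of Fan's minimax inequality for two
functions \cite{Fan}. Averaging over horizons is modeled on Stein's treatment
of admissibility \cite{Stein}, and also occurs in \cite{Khlopin}. The idea that
curvature decides optimality when prices do not vanish goes back to Cass
\cite{Cass}.

Section~\ref{sec:prelim} contains the tools that we need. In
Section~\ref{sec:main} we prove the necessary conditions
(Theorem~\ref{thm:main}) and their sharpness (Theorem~\ref{thm:sharp}), and
deduce explicit transversality conditions (Corollaries~\ref{cor:1}
and~\ref{cor:2}).

% --------------------------------

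\section{Preliminaries}
\label{sec:prelim}

Throughout, $\mathbb{T}$ is a closed subset of $\mathbb{R}$ with
$\min\mathbb{T}=a$ and $\sup\mathbb{T}=+\infty$. Time intervals are intersected
with $\mathbb{T}$ and have their finite endpoints in $\mathbb{T}$. We write
$\sigma$ and $\rho$ for the forward and backward jump operators,
$\nu(t)=t-\rho(t)$, $f^\rho=f\circ\rho$, and $f^\nabla$ for the nabla
derivative; see \cite{BP1,BP2}. Values of derivatives at $t=a$ play no role.
For a vector $e=0$ we put $e/|e|=0$.

\begin{definition}[cf. Section~3.1 of \cite{BP2}]
A map from $\mathbb{T}$ to a Banach space is ld-continuous if it is continuous
at each left-dense point and has a right limit at each right-dense point. We
denote by $C_{ld}$ the class of such maps, and by $C^1_{ld}$ the class of
functions whose nabla derivative is in $C_{ld}$.
\end{definition}

\begin{definition}
A function $f(t,y)$ on $\mathbb{T}\times\mathbb{R}^N$ is regular if it is
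continuously differentiable in $y$ and, for each closed ball $B$, the map
$t\mapsto(f(t,\cdot),f_y(t,\cdot))$ is ld-continuous for the uniform norm on $B$.
\end{definition}

For instance, $f$ is regular if $f$ and $f_y$ are jointly continuous. On bounded
sets, a regular function is bounded and Lipschitz in $y$. It remains regular
when $y$ is shifted by an ld-continuous function of $t$.

The symbol $\int_s^t f\,\nabla\tau$ denotes the integral over $]s,t]$ for the
Lebesgue nabla measure \cite[Chapter~5]{BP2}. This measure gives mass $t-s$ to
$]s,t]$ and mass $\nu(t)$ to a point $t>a$. If $f\in C_{ld}$, then
$t\mapsto\int_a^t f\,\nabla\tau$ is in $C^1_{ld}$ and has derivative $f$. Two
ld-continuous functions that agree almost everywhere agree at every $t>a$,
because $t$ is either an atom or a left-dense point.

An \emph{arc} is a function $p(t)=p(a)+\int_a^t p^\nabla\nabla\tau$, where
$p^\nabla$ is measurable and locally bounded. Since $p^\rho(t)-p(a)$ is the
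integral of $p^\nabla$ over $]a,t[$, Fubini's theorem gives, for any two arcs,
\begin{equation}
\label{eq:parts}
P(t)\cdot p(t)-P(s)\cdot p(s)
=\int_s^t\left(P^\nabla\cdot p^\rho+P\cdot p^\nabla\right)\nabla\tau .
\end{equation}
A \emph{cell} is an interval $c=\,]s,t]$ with $s<t$. Its length is $|c|=t-s$.

\begin{lemma}
\label{lem:cells}
Let $c=\,]s,t]$ be a cell, $f\in C_{ld}$ and $\epsilon>0$. Then:
\begin{enumerate}
\item $c$ splits into finitely many cells, each of which is a single point or
has length at most $\epsilon$, and on each of which $f$ oscillates by at most
$\epsilon$;
\item there is $\chi_c\in C_{ld}$, vanishing outside $c$, such that
$0\le\chi_c\le1$ and $\int_c(1-\chi_c)\nabla\tau\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $\tau\in[s,t]$ has adjacent cells $]\tau',\tau]$ (if $\tau>a$) and
$]\tau,\tau'']$ with the properties in item~1. On a scattered side take
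$\tau'=\rho(\tau)$ or $\tau''=\sigma(\tau)$, and on a dense side use
ld-continuity. Finitely many of the neighborhoods $]\tau',\tau''[$ (read
$[a,\tau''[$ if $\tau=a$) cover $[s,t]$. The corresponding points
$\tau',\tau,\tau''$ give the required division of $c$.

The function $\rho$ is ld-continuous, hence so is
\[
\tau\mapsto\max\bigl\{0,\min\{1,\,k(\tau-s),\,k(t-\rho(\tau))\}\bigr\}.
\]
This function vanishes outside $c$ and tends to $1$ almost everywhere on $c$ as
$k\to\infty$. Item~2 follows.
\end{proof}

We need the following special case of Fan's inequality, and recall its proof.

\begin{theorem}[\cite{Fan}]
\label{thm:Fan}
Let $X$ and $Y$ be nonempty compact convex subsets of finite dimensional spaces.
Let $H_0\le H$ be continuous functions on $X\times Y$, with $H_0(d,\cdot)$
concave and $H(\cdot,y)$ convex. If $\max_{y}H_0(d,y)\ge\gamma$ for every
$d\in X$, then there is $y_0\in Y$ such that $H(d,y_0)\ge\gamma$ for every
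$d\in X$.
\end{theorem}

\begin{proof}
The set-valued map
$(d,y)\mapsto\operatorname{argmin}H(\cdot,y)\times\operatorname{argmax}H_0(d,\cdot)$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a
fixed point $(d_0,y_0)$. Then
$H(d,y_0)\ge H(d_0,y_0)\ge H_0(d_0,y_0)\ge\gamma$.
\end{proof}

% --------------------------------

\section{Main Results}
\label{sec:main}

Our only standing assumption on problem \eqref{eq:P}--\eqref{eq:z} is that
$L:\mathbb{T}\times\mathbb{R}^{2n+m}\to\mathbb{R}$ and
$g:\mathbb{T}\times\mathbb{R}^{2n}\to\mathbb{R}^m$ are regular. A path $x$ is
admissible if $x\in C^1_{ld}(\mathbb{T},\mathbb{R}^n)$ and $x(a)=x_a$. Fix an
admissible path $x_\star$, with integral $z_\star$. For
$y=(u,v,w)\in\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}^m$ put
\begin{align*}
\delta L(t,y)&=L(t,x_\star^\rho+u,x_\star^\nabla+v,z_\star+w)
-L(t,x_\star^\rho,x_\star^\nabla,z_\star),\\
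\delta g(t,y)&=\delta g(t,u,v)=g(t,x_\star^\rho+u,x_\star^\nabla+v)
-g(t,x_\star^\rho,x_\star^\nabla).
\end{align*}
The partial derivatives $L_x,L_v,L_z,g_x,g_v$ are always evaluated along
$x_\star$. We abbreviate $L'y=L_x\cdot u+L_v\cdot v+L_z\cdot w$ and
$g'y=g_xu+g_vv$. The gain of an admissible path $x$ up to time $T$ is
\[
\mathcal{G}_T(x)=\int_a^T\delta L\left(t,x^\rho-x_\star^\rho,
x^\nabla-x_\star^\nabla,z-z_\star\right)\nabla t .
\]

\begin{definition}
The path $x_\star$ is a weak maximizer if
$\liminf_{T\to\infty}\mathcal{G}_T(x)\le0$ for every admissible $x$.
\end{definition}

\begin{definition}
The path $x_\star$ satisfies the Euler--Lagrange system with
$(\lambda,\mu)\in\mathbb{R}\times\mathbb{R}^m$ if there is $\psi\in C^1_{ld}$
such that, for all $t>a$,
\begin{equation}
\label{eq:EL}
\psi=\lambda L_v+g_v^\top q^\rho,\qquad
\psi^\nabla=\lambda L_x+g_x^\top q^\rho,\qquad
\text{where } q(t)=\mu-\lambda\int_a^tL_z\nabla\tau .
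\end{equation}
It is normal if \eqref{eq:EL} has no solution with $\lambda=0$ and $\mu\neq0$.
\end{definition}

\begin{definition}
\label{def:bound}
A curvature bound along $x_\star$ is a quadruple $(K,\bar q,\Phi,\Psi)$ with
the following properties:
\begin{enumerate}
\item $K(t)=\{y:|u|\le r_1(t),\ |v|\le r_2(t),\ |w|\le r_3(t)\}$ with positive
continuous radii $r_i$, and $\bar q\in C_{ld}(\mathbb{T},\mathbb{R}^m)$;
\item $\Phi(t,y)$ and $\Psi(t,y)$ are regular, nonnegative, convex in $y$ and
zero at $y=0$, and $\Psi$ does not depend on $w$;
\item for $t>a$ and $y\in K(t)$,
\[
(\delta L-L'y)+\bar q\cdot(\delta g-g'y)\ge-\Phi,\qquad
|\delta g-g'y|\le\Psi;
\]
\item if $x_\star$ is not normal, then $\Psi(t,y)>0$ whenever $(u,v)\ne0$.
\end{enumerate}
\end{definition}

Curvature bounds always exist, for any $K$ and $\bar q$. Indeed, the first order
Taylor remainder of a regular function $f$ at $y=0$ is bounded in norm by the
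regular convex function
\[
\int_0^{|y|}\max_{|y'|\le s}|f_y(t,y')-f_y(t,0)|\,ds .
\]
Apply this to $\delta L+\bar q\cdot\delta g$ to get $\Phi$. Apply it to
$\delta g$, in the variables $(u,v)$, and add $|u|^2+|v|^2$ to get $\Psi$.

By item~2, the quotients $\Phi(t,\varepsilon y)/\varepsilon$ and
$\Psi(t,\varepsilon y)/\varepsilon$ decrease to $0$ as $\varepsilon\downarrow0$,
for each $t$ and uniformly for bounded $y$. We use this several times, together
with dominated convergence.

\begin{definition}
For $T>a$, let $\mathcal{M}_T$ be the convex set of triples $d=(\theta,P,Q)$
such that $\theta(t)=\pi([t,\infty[)$ for a probability measure $\pi$ with
compact support in $[T,\infty[$, and $P$ and $Q$ are arcs in $\mathbb{R}^n$ and
$\mathbb{R}^m$ that vanish for large $t$. The residual of $d$ is
\[
e=(e^1,e^2,e^3)=\left(\theta L_x+g_x^\top Q^\rho-P^\nabla,\
\theta L_v+g_v^\top Q^\rho-P,\ \theta L_z+Q^\nabla\right).
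\]
Given a curvature bound, the defect of $d$ is
\[
D(d)=\int_a^\infty\max_{y\in K(t)}F_d(t,y)\,\nabla t,\qquad
F_d(t,y)=e\cdot y-\theta\,\Phi(t,y)-|Q^\rho-\theta\bar q|\,\Psi(t,y).
\]
\end{definition}

Thus $\theta$ is a nonincreasing cutoff, equal to $1$ on $[a,T]$, and $e$ is
the error made when $(\theta,P,Q)$ replaces $(\lambda,\psi,q)$ in
\eqref{eq:EL}. The function $F_d$ is concave in $y$, vanishes at $y=0$ and is
positively homogeneous in $d$. In particular, $0\le D(d)<\infty$. By item~3 of
Definition~\ref{def:bound},
\begin{equation}
\label{eq:minorant}
\theta\,\delta L+Q^\rho\cdot\delta g-P^\nabla\cdot u-P\cdot v+Q^\nabla\cdot w
\ge F_d(t,y),\qquad y\in K(t).
\end{equation}
By Fubini's theorem, every locally integrable $f$ satisfies
\begin{equation}
\label{eq:average}
\int_a^\infty\theta f\,\nabla t
=\int\left(\int_a^{T'}f\,\nabla t\right)d\pi(T')
\ge\inf_{T'\ge T}\int_a^{T'}f\,\nabla t .
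\end{equation}

In the next three lemmas a curvature bound is fixed, and $x_\star$ need not be
optimal. For $b>a$ we put
\[
N_b(d)=1+\max_{[a,b]}(|P|+|Q|)+\int_a^b\left(|P^\nabla|+|Q^\nabla|\right)\nabla t .
\]

\begin{lemma}
\label{lem:size}
For each $b>a$ there is $C$ such that $N_b(d)\le C(1+D(d)+|Q(a)|)$ for all $T>a$
and $d\in\mathcal{M}_T$.
\end{lemma}

\begin{proof}
Let $s>0$ be smaller than the three radii on $[a,b]$, and put
$\omega(s)=\int_a^b\max_{|y|\le s}(\Phi+\Psi)\nabla t$. Evaluating $F_d$ at
$(0,0,se^3/|e^3|)$, where $\Psi=0$, and at $se/|e|$, we get
\begin{align}
s\int_a^b|e^3|\nabla t&\le D(d)+\omega(s),\label{eq:e3}\\
s\int_a^b|e|\nabla t&\le D(d)
+\Bigl(1+\max_{[a,b]}|Q|+\sup_{[a,b]}|\bar q|\Bigr)\omega(s).\label{eq:e}
\end{align}
Inequality \eqref{eq:e3} gives the required bound for $\int_a^b|Q^\nabla|$, hence
for $\max|Q|$. Then \eqref{eq:e} gives it for $\int_a^b|P^\nabla|$ and
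$\int_a^b|P|$, hence for $\max|P|$.
\end{proof}

\begin{lemma}
\label{lem:limit}
Let $d_k\in\mathcal{M}_{T_k}$ and $0<\lambda_k\le1$. Suppose that
$\lambda_kD(d_k)\to0$, that $\lambda_kQ_k(a)\to\mu$, and that
$\lambda_k\theta_k$ tends pointwise to a constant $\lambda$. Then
\eqref{eq:EL} holds with $(\lambda,\mu)$. Moreover, on each bounded interval,
$\lambda_ke_k\to0$ in $L^1$, and $\lambda_k(P_k,Q_k)\to(\psi,q)$ uniformly, with
convergence of the derivatives in $L^1$.
\end{lemma}

\begin{proof}
Fix $b>a$. By Lemma~\ref{lem:size}, the functions $\lambda_kQ_k$ are uniformly
bounded on $[a,b]$. So \eqref{eq:e} gives
$\limsup_k\int_a^b|\lambda_ke_k|\nabla t\le C\omega(s)/s$, with $C$ independent
of $s$. The right-hand side tends to $0$ with $s$. Hence $\lambda_ke_k\to0$ in
$L^1$.

The third component gives $\lambda_kQ_k^\nabla\to-\lambda L_z$ in $L^1$, so
$\lambda_kQ_k\to q$ uniformly. The other two give
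\[
\lambda_kP_k^\nabla\to\lambda L_x+g_x^\top q^\rho,\qquad
\lambda_kP_k\to\lambda L_v+g_v^\top q^\rho\qquad\text{in }L^1 .
\]
It follows that $\lambda_kP_k(a)$ converges, and that $\lambda_kP_k$ converges
uniformly to an antiderivative $\psi$ of $\lambda L_x+g_x^\top q^\rho$. The
identity $\psi=\lambda L_v+g_v^\top q^\rho$ holds almost everywhere and, by
ld-continuity, for all $t>a$.
\end{proof}

\begin{lemma}
\label{lem:coercive}
If $\inf_{\mathcal{M}_T}D>0$, then for each $b>a$ there is $A$ such that
$N_b(d)\le A\,D(d)$ for all $d\in\mathcal{M}_T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size}, it suffices to bound $|Q(a)|/D(d)$. Suppose that
$|Q_k(a)|/D(d_k)\to\infty$. Then $\lambda_k=1/|Q_k(a)|\to0$, and we may assume
that $\lambda_kQ_k(a)\to\mu$ with $|\mu|=1$. Lemma~\ref{lem:limit} applies with
$\lambda=0$. Thus $x_\star$ is not normal, and $\Psi>0$ for $(u,v)\ne0$.

Let $d_0=(1_{[a,T]},0,Q_0)$, where $Q_0(t)=\int_t^TL_z\nabla\tau$ for $t\le T$
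and $Q_0=0$ afterwards. Its residual $e_0$ has $e_0^3=0$. For fixed $R>0$ and
large $k$,
\[
d_k'=R\lambda_kd_k+(1-R\lambda_k)d_0\in\mathcal{M}_T .
\]
By homogeneity, $]T,\infty[$ contributes at most $R\lambda_kD(d_k)\to0$ to
$D(d_k')$. On $]a,T]$ we have $e_k'\to e_0$ in $L^1$ and $Q_k'\to R\mu+Q_0$
uniformly. With $C=\max|Q_0|+\sup_{[a,T]}|\bar q|$, we obtain
\[
\inf_{\mathcal{M}_T}D\le\int_a^T\max_{y\in K(t)}
\bigl(e_0\cdot y-(R-C)\Psi(t,y)\bigr)\nabla t .
\]
The product $e_0\cdot y$ depends only on $(u,v)$, so the integrand decreases to
$0$ as $R\to\infty$. Therefore $\inf_{\mathcal{M}_T}D=0$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $x_\star$ be a weak maximizer. Then, for every curvature bound, it satisfies
the transversality condition
\begin{equation}
\label{eq:TC}
\inf_{d\in\mathcal{M}_T}D(d)=0\qquad\text{for all }T>a .
\end{equation}
It also satisfies the Euler--Lagrange system \eqref{eq:EL} with some
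$(\lambda,\mu)\neq0$, $\lambda\in\{0,1\}$. If $x_\star$ is normal, then
$\lambda=1$, $\mu$ is unique, and \eqref{eq:TC} remains true when $d$ is
required to coincide with $(1,\psi,q)$ on $[a,T]$.
\end{theorem}

\begin{proof}
Suppose that $D\ge\gamma>0$ on $\mathcal{M}_T$ for some $T$. We construct an
admissible path whose gain is at least $\gamma/8$ from time $T$ on.

Choose $a=t_0<t_1=T<t_2<\cdots$ in $\mathbb{T}$, tending to infinity, and put
$I_j=\,]t_{j-1},t_j]$. By Lemma~\ref{lem:coercive}, $N_{t_j}\le A_jD$ on
$\mathcal{M}_T$. Let $B_j$ be a closed ball containing $K(t)$ for all
$t\le t_j$. The numbers $0<\epsilon_j\le1$ will be chosen in Step~3. We denote by
$C_j$ a constant, enlarged finitely many times, that depends only on $L$, $g$,
$x_\star$, the curvature bound and $t_j$.

\emph{Step 1: discretization.} By Lemma~\ref{lem:cells}, we split each $I_j$ into
finitely many cells $c$ such that:
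\begin{itemize}
\item $c$ is a single point or $|c|\le\epsilon_j$;
\item $L'$, $g'$, $\bar q$, and $\Phi(\cdot,y)$, $\Psi(\cdot,y)$ for all
$y\in B_j$, oscillate by at most $\epsilon_j$ on $c$;
\item $\frac12K(t)\subset K_c:=\bigcap_{s\in c}K(s)$ for all $t\in c$.
\end{itemize}
A step function is a function that is constant on each of these cells. For
$J\ge1$, let $Y_J$ be the set of step functions on $]a,t_J]$ whose value on each
cell $c$ lies in $K_c$. Let $X_J$ be the set of $d\in\mathcal{M}_T$ such that
$\theta$, $P^\nabla$ and $Q^\nabla$ are step functions that vanish on
$]t_J,\infty[$, with $|P^\nabla|\le J$ and $|Q^\nabla|\le J$. Both sets are
nonempty, compact, convex and finite dimensional. For $d\in X_J$ we have $P=0$
and $Q=0$ on $[t_J,\infty[$, and so $F_d=0$ for $t>t_J$.

Let $d\in X_J$. For a cell $c\subset I_j$, let $o_c$ be the supremum of
$|F_d(t,y)-F_d(s,y)|$ over $s,t\in c$ and $y\in B_j$. If $c$ is a point, then
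$o_c=0$. Otherwise $|c|\le\epsilon_j$ and
\[
o_c\le C_j\left(\epsilon_jN_{t_j}(d)
+\int_c\left(|P^\nabla|+|Q^\nabla|\right)\nabla t\right).
\]
Hence $\sum_{c\subset I_j}|c|\,o_c\le C_j\epsilon_jN_{t_j}(d)$. Pick $s_c\in c$
and let $y_c$ maximize $F_d(s_c,\cdot)$ over $K_c$. Since $F_d(t,\cdot)$ is
concave and vanishes at $0$, for $t\in c$ we have
\[
F_d(t,y_c)\ge\max_{K_c}F_d(t,\cdot)-2o_c
\ge\tfrac12\max_{K(t)}F_d(t,\cdot)-2o_c .
\]
Integration gives
\begin{equation}
\label{eq:step1}
\max_{y\in Y_J}\int_a^{t_J}F_d(t,y(t))\nabla t
\ge\tfrac12D(d)-\sum_{j\le J}C_j\epsilon_jN_{t_j}(d).
\end{equation}

\emph{Step 2: from step functions to paths.} Let $\chi=\sum_c\chi_c$, with the
functions $\chi_c$ of Lemma~\ref{lem:cells} chosen so that
$\int_{I_j}(1-\chi)\nabla t\le\epsilon_j$. Denote by $\Pi f$ the step function
whose value on each cell is the mean of $f$ over that cell. For a step function
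$y=(u,v,w)$ with values in the sets $K_c$, define successively
\begin{equation}
\label{eq:construction}
\begin{aligned}
p(t)&=\int_a^t\chi v\,\nabla\tau, &\qquad \tilde u&=u+p^\rho-\Pi(p^\rho),\\
\zeta(t)&=\int_a^t\delta g(\tau,\tilde u,\chi v)\nabla\tau, &
\tilde w&=w+\zeta-\Pi\zeta,
\end{aligned}
\end{equation}
and $\tilde y=(\tilde u,\chi v,\tilde w)$. Since $\chi v$ is a locally finite
linear combination of the $\chi_c$, we have $p\in C^1_{ld}$. On $]a,t_j]$, all
these functions depend only on the restriction of $y$ to $]a,t_j]$, and they
depend on it continuously in the uniform norm.

On a cell that is a point, $\tilde u=u$ and $\tilde w=w$. On any other cell of
$I_j$, the oscillation of $p^\rho$, and then that of $\zeta$, is at most
$C_j\epsilon_j$. Therefore
\begin{equation}
\label{eq:close}
|\tilde y|+|\delta L(t,\tilde y)|\le C_j\ \text{ on }I_j,\qquad
\int_{I_j}|\tilde y-y|\nabla t\le C_j\epsilon_j .
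\end{equation}
For $(d,y)\in X_J\times Y_J$ put
\[
H(d,y)=\int_a^{t_J}\Bigl[\theta\,\delta L(t,\tilde y)
+P^\nabla\cdot\bigl(\Pi(p^\rho)-u\bigr)+Q^\nabla\cdot(w-\Pi\zeta)\Bigr]\nabla t .
\]
This function is continuous, and affine in $d$. As $P^\nabla$ and $Q^\nabla$ are
step functions, we may omit $\Pi$ in the integral. Applying \eqref{eq:parts} to
the pairs $(P,p)$ and $(\zeta,Q)$, whose boundary terms vanish, we find
\[
H(d,y)=\int_a^{t_J}\Bigl[\theta\,\delta L(t,\tilde y)
+Q^\rho\cdot\delta g(t,\tilde y)-P^\nabla\cdot u-P\cdot\chi v
+Q^\nabla\cdot w\Bigr]\nabla t .
\]
By \eqref{eq:close}, replacing $\tilde y$ by $y$ and $\chi v$ by $v$ changes the
integral over $I_j$ by at most $C_j\epsilon_jN_{t_j}(d)$. Thus
\eqref{eq:minorant} yields
\[
H(d,y)\ge H_0(d,y):=\int_a^{t_J}F_d(t,y(t))\nabla t
-\sum_{j\le J}C_j\epsilon_jN_{t_j}(d).
\]
The function $H_0$ is continuous, and concave in $y$.

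\emph{Step 3: the fixed point argument.} The constants $C_j$ and $A_j$ do not
depend on $J$, on the cells or on the numbers $\epsilon_i$. Choose the latter so
that
\[
\sum_{j\ge1}C_jA_j\epsilon_j\le\frac18,\qquad
C_j\epsilon_j\le\frac\gamma8\quad\text{for all }j .
\]
By \eqref{eq:step1}, $\max_yH_0(d,y)\ge D(d)/4\ge\gamma/4$ for all $d\in X_J$.
Theorem~\ref{thm:Fan} provides $y_J\in Y_J$ such that $H(d,y_J)\ge\gamma/4$ for
all $d\in X_J$. We attach the index $J$ to the functions
\eqref{eq:construction} built from $y_J$. Let $\tau\in[T,t_J]$ be an endpoint of
a cell. Take $\theta=1_{[a,\tau]}$, and minimize $H(d,y_J)$ over $P^\nabla$ and
$Q^\nabla$. This gives
\begin{equation}
\label{eq:penalty}
\int_a^\tau\delta L(t,\tilde y_J)\nabla t\ge\frac\gamma4
+J\int_a^{t_J}\bigl(|\Pi(p_J^\rho)-u_J|+|w_J-\Pi\zeta_J|\bigr)\nabla t .
\end{equation}

\emph{Step 4: passage to the limit.} By a diagonal argument, a subsequence of
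$(y_J)$ converges on every cell to a step function $y$ on $]a,\infty[$. Build
$p$, $\zeta$ and $\tilde y$ from $y$. For $\tau=T$, the left-hand side of
\eqref{eq:penalty} is bounded independently of $J$. Hence $\Pi(p^\rho)=u$ and
$\Pi\zeta=w$ on every cell, that is, $\tilde u=p^\rho$ and $\tilde w=\zeta$.

By \eqref{eq:construction}, the integral \eqref{eq:z} of the admissible path
$x=x_\star+p$ is therefore exactly $z_\star+\zeta$, and
$\mathcal{G}_{T'}(x)=\int_a^{T'}\delta L(t,\tilde y)\nabla t$ for all $T'$.
Passing to the limit in \eqref{eq:penalty}, we get
$\mathcal{G}_\tau(x)\ge\gamma/4$ at each endpoint $\tau\ge T$ of a cell. Any
other time $T'\ge T$ lies in a cell of some $I_j$ whose length is at most
$\epsilon_j$. By \eqref{eq:close},
$\mathcal{G}_{T'}(x)\ge\gamma/4-C_j\epsilon_j\ge\gamma/8$. This contradicts weak
maximality and proves \eqref{eq:TC}.

\emph{Step 5: the Euler--Lagrange system.} Take $T_k\to\infty$ and
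$d_k\in\mathcal{M}_{T_k}$ with $D(d_k)\to0$. We normalize as in \cite{Halkin}.
Along a subsequence, either $Q_k(a)$ converges, or $|Q_k(a)|\to\infty$ and
$Q_k(a)/|Q_k(a)|$ converges. Lemma~\ref{lem:limit}, with $\lambda_k=1$ or
$\lambda_k=1/|Q_k(a)|$ respectively, gives \eqref{eq:EL}.

If $x_\star$ is normal, only the first case can occur. The vector $\mu$ is then
unique, because the difference of two solutions with $\lambda=1$ is a solution
with $\lambda=0$. Given $T$, let $\eta$ be a scalar arc that equals $1$ on
$[a,T]$ and vanishes for large $t$. Add $\eta\,(\psi-P_k,q-Q_k)$ to $(P_k,Q_k)$.
The added terms are supported in a fixed bounded interval. By
Lemma~\ref{lem:limit}, they tend to $0$ uniformly and their derivatives tend to
$0$ in $L^1$. So the defects of the modified triples still tend to $0$. For large
$k$, these triples lie in $\mathcal{M}_T$ and equal $(1,\psi,q)$ on $[a,T]$.
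\end{proof}

To illustrate \eqref{eq:TC}, take $\bar q=0$, equal radii $r(t)$, and quadratic
bounds $\Phi=M_1(t)|y|^2$, $\Psi=M_2(t)(|u|^2+|v|^2)$. Maximizing $F_d$ in the
direction of $e$, we see that \eqref{eq:TC} implies
\[
\inf_{d\in\mathcal{M}_T}\int_a^\infty\min\left\{r|e|,\
\frac{|e|^2}{\theta M_1+|Q^\rho|M_2}\right\}\nabla t=0,
\]
where a quotient with zero denominator is read as $+\infty$. No restriction is
placed on the growth of $r$, $M_1$ or $M_2$.

We now turn to the converse. For a normal extremal the natural choice is
$\bar q=q^\rho$, so that $\Phi$ bounds the remainder of $L+q^\rho\cdot g$. The
next theorem shows that \eqref{eq:TC} then contains everything that weak
maximality implies about the first derivatives and the curvature bound.

\begin{theorem}
\label{thm:sharp}
Let $x_\star$ be a normal admissible path that satisfies \eqref{eq:EL} with
$\lambda=1$. Fix a curvature bound with $\bar q=q^\rho$. The following
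statements are equivalent:
\begin{enumerate}
\item condition \eqref{eq:TC} holds;
\item $x_\star$ is a weak maximizer for some regular pair $(\hat L,\hat g)$ that
has the same values and first derivatives as $(L,g)$ along $x_\star$ and admits
the same curvature bound.
\end{enumerate}
\end{theorem}

\begin{proof}
The defect depends only on the first derivatives along $x_\star$ and on the
curvature bound. So item~2 implies item~1, by Theorem~\ref{thm:main}.

Assume item~1. Step~5 above uses only \eqref{eq:TC}. Starting from any $b_0>a$,
we can therefore choose inductively $d_k\in\mathcal{M}_{b_{k-1}}$ and
$b_k\ge b_{k-1}+1$ such that
\[
D(d_k)<1/k,\qquad d_k=(1,\psi,q)\text{ on }[a,b_{k-1}],\qquad
d_k=0\text{ on }[b_k,\infty[ .
\]
Replace $\theta_k$ by $(1-\epsilon)\theta_k+\epsilon1_{[a,b_k]}$, with
$\epsilon>0$ so small that still $D(d_k)<1/k$. Now $\theta_k$ has a positive
lower bound on $Z_k=\,]b_{k-1},b_k]$.

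Put $R_k=Q_k^\rho-\theta_kq^\rho$. We approximate $R_k/|R_k|$ in $L^1(Z_k)$ by a
continuous function with values in the unit ball, and multiply it by a cutoff
from Lemma~\ref{lem:cells}. This gives $\xi_k\in C_{ld}$, vanishing outside
$Z_k$, such that $|\xi_k|\le1$ and
\begin{equation}
\label{eq:xi}
\int_{Z_k}\bigl(|R_k|-R_k\cdot\xi_k\bigr)\max_{K(t)}\Psi\;\nabla t<1/k .
\end{equation}
Let $\xi=\sum_k\xi_k$ and
$\Omega(t,y)=\operatorname{dist}(y,K(t))^2\,(1+\Psi(t,y))$. For a continuous
function $\Lambda(t)\ge1$, to be chosen, define $\hat L$ and $\hat g$ by keeping
the values along $x_\star$ and setting
\[
\delta\hat g=g'y-\Psi\xi,\qquad
\delta\hat L=L'y+(q^\rho\cdot\xi)\Psi-\Phi-\Lambda\Omega .
\]
These functions are regular and have the required first derivatives. Since
$\Omega=0$ on $K(t)$, they admit the given curvature bound. Put
\begin{align*}
G_k(t,y)&=\theta_k\delta\hat L+Q_k^\rho\cdot\delta\hat g
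-P_k^\nabla\cdot u-P_k\cdot v+Q_k^\nabla\cdot w\\
&=e_k\cdot y-\theta_k\Phi-(R_k\cdot\xi)\Psi-\theta_k\Lambda\Omega .
\end{align*}
On $]a,b_{k-1}]$ we have $e_k=0$ and $R_k=0$, so $G_k\le0$. On $]b_k,\infty[$ we
have $G_k=0$. By \eqref{eq:xi}, $\int_{Z_k}\max_{K(t)}G_k\,\nabla t<2/k$.

On $Z_k$, the functions $e_k$ and $R_k$ are bounded and $\theta_k$ is bounded
away from zero. Hence $G_k<0$ for $y$ outside a ball that is independent of
$t\in Z_k$ and $\Lambda\ge1$. It follows that $\sup_yG_k(t,y)$ is bounded on
$Z_k$ and decreases to $\max_{K(t)}G_k$ as $\Lambda\to\infty$. Taking $\Lambda$
large enough on each $Z_k$, we obtain
\[
\int_a^\infty\sup_yG_k(t,y)\,\nabla t\le3/k\qquad\text{for all }k .
\]

Let $x_\star+p$ be any admissible path of the new problem, let $z_\star+\zeta$ be
its integral, and put $y=(p^\rho,p^\nabla,\zeta)$. Then
$\zeta^\nabla=\delta\hat g(t,y)$, so \eqref{eq:average} and \eqref{eq:parts} give
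\[
\inf_{T'\ge b_{k-1}}\int_a^{T'}\delta\hat L(t,y)\nabla t
\le\int_a^\infty\theta_k\,\delta\hat L(t,y)\nabla t
=\int_a^\infty G_k(t,y)\nabla t\le\frac3k .
\]
Letting $k\to\infty$ proves item~2.
\end{proof}

Explicit conditions follow from \eqref{eq:TC} by testing with linearized
variations. For an arc $p$ with $p(a)=0$, put
\[
\zeta_p(t)=\int_a^t(g_xp^\rho+g_vp^\nabla)\nabla\tau,\qquad
y_p=(p^\rho,p^\nabla,\zeta_p).
\]
By \eqref{eq:parts},
$\int_a^\infty e\cdot y_p\nabla t=\int_a^\infty\theta L'y_p\nabla t$ for all
$d\in\mathcal{M}_T$. Suppose that \eqref{eq:EL} holds with $\lambda=1$. Then also
$\int_a^{T'}L'y_p\nabla t=(\psi\cdot p-q\cdot\zeta_p)(T')$. If moreover
$\bar q=0$, $y_p(t)\in K(t)$ for all $t>a$, and $0<\varepsilon\le1$, then
evaluating $F_d$ at $\varepsilon y_p$ and using \eqref{eq:average} gives
\begin{equation}
\label{eq:test}
\inf_{T'\ge T}(\psi\cdot p-q\cdot\zeta_p)(T')\le\frac{D(d)}{\varepsilon}
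+\int_a^\infty\frac{\Phi(t,\varepsilon y_p)
+|Q^\rho|\,\Psi(t,\varepsilon y_p)}{\varepsilon}\,\nabla t .
\end{equation}
Our first corollary gives conclusions of the form found in \cite{DT}, under
integrability assumptions in the spirit of \cite{AV,Kami}.

\begin{corollary}
\label{cor:1}
Let $x_\star$ be a weak maximizer and fix a curvature bound with $\bar q=0$.
Suppose that $\int_a^\infty L_z\nabla t$ converges and that, for a nondecreasing
function $h$ with $0<h\le r_3$,
\[
\int_a^\infty\max_{|w|\le h(t)}\Phi(t,0,0,w)\,\nabla t<\infty .
\]
Then \eqref{eq:EL} holds with $\lambda=1$ and $q(t)=\int_t^\infty L_z\nabla\tau$.

Suppose also that $\int_a^\infty h|L_z|\nabla t<\infty$. Let $p$ be an arc with
$p(a)=0$, $y_p(t)\in K(t)$, $\int_a^\infty\Phi(t,y_p)\nabla t<\infty$ and
$|\zeta_p|+|g_vp|+\int_a^t\Psi(\tau,y_p)\nabla\tau\le Ch$ for some constant $C$.
Then
\begin{equation}
\label{eq:classical}
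\liminf_{T\to\infty}\ p(T)\cdot\left(L_v+\nu\,g_v^\top L_z\right)(T)\le0 .
\end{equation}
\end{corollary}

\begin{proof}
Take $T_k\to\infty$ and $d_k\in\mathcal{M}_{T_k}$ with $D(d_k)\to0$. Evaluating
$F_{d_k}$ at $(0,0,\varepsilon he_k^3/|e_k^3|)$, we get
\[
\int_a^\infty h|e_k^3|\nabla t\le\frac{D(d_k)}{\varepsilon}
+\int_a^\infty\max_{|w|\le h(t)}
\frac{\Phi(t,0,0,\varepsilon w)}{\varepsilon}\nabla t .
\]
Letting $k\to\infty$ and then $\varepsilon\downarrow0$ shows that
$\int_a^\infty h|e_k^3|\nabla t\to0$. By the identity in \eqref{eq:average},
\[
Q_k(a)=\int_a^\infty(\theta_kL_z-e_k^3)\nabla t\to\int_a^\infty L_z\nabla t .
\]
Lemma~\ref{lem:limit} proves the first claim.

Put
$\eta_\varepsilon(t)=\varepsilon^{-1}\int_a^t\Psi(\tau,\varepsilon y_p)\nabla\tau$.
Then $\eta_\varepsilon\le Ch$, and $\eta_\varepsilon\to0$ pointwise as
$\varepsilon\downarrow0$. Since $|Q_k^\rho(t)|$ is at most the integral of
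$|Q_k^\nabla|$ over $[t,\infty[$, Fubini's theorem gives
\[
\frac1\varepsilon\int_a^\infty|Q_k^\rho|\Psi(t,\varepsilon y_p)\nabla t
\le\int_a^\infty\left(|L_z|+|e_k^3|\right)\eta_\varepsilon\nabla t .
\]
Letting $k\to\infty$ and then $\varepsilon\downarrow0$ in \eqref{eq:test}, we
obtain $\liminf(\psi\cdot p-q\cdot\zeta_p)\le0$. Finally, $q^\rho=q+\nu L_z$, so
\[
\psi\cdot p-q\cdot\zeta_p
=p\cdot(L_v+\nu g_v^\top L_z)+q\cdot(g_vp-\zeta_p).
\]
At time $T$, the last term is at most $C\int_T^\infty h|L_z|\nabla t$ in absolute
value, and this tends to $0$.
\end{proof}

\begin{remark}
\label{rem:DT}
Let $m=1$. If $p$ is eventually a positive multiple of $x_\star$, then
\eqref{eq:classical} is the transversality condition of \cite{DT}, with an
inequality in place of equality. Equality can fail. For $\mathbb{T}=[0,\infty[$,
$L=x\cos t+v\sin t$ and $x_\star\equiv1$, the gain is $(x(T)-1)\sin T$. So
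$x_\star$ is a weak maximizer, while $\liminf x_\star L_v=-1$.

The first hypothesis of \cite[Theorem~3.4]{DT}, which is used there for all
$p\in C^1_{ld}$ with $p(a)=0$, asks that
$\varepsilon\mapsto\inf_{T'\ge T}\mathcal{G}_{T'}(x_\star+\varepsilon p)$ be
differentiable at $0$ for all $T>a$. This function lies below each of the
differentiable functions
$\varepsilon\mapsto\mathcal{G}_{T'}(x_\star+\varepsilon p)$ and touches it at
$0$. Hence the first variation $\int_a^{T'}L'y_p\nabla t$ does not depend on
$T'$. By \eqref{eq:parts}, it equals $\int_a^{T'}f\cdot p^\nabla\nabla t$, where
\[
f(t)=L_v+g_v^\top\int_{\rho(t)}^{T'}L_z\nabla\tau
+\int_t^{T'}\Bigl(L_x+g_x^\top\int_{\rho(\tau)}^{T'}L_z\nabla s\Bigr)\nabla\tau .
\]
Taking all $p$ that vanish on $[a,T]$, we get $f=0$ on $]T,T']$. In particular,
$f(T')=(L_v+\nu g_v^\top L_z)(T')=0$ for every $T'>\sigma(a)$. So that hypothesis
covers only paths that satisfy the natural boundary condition at all these
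finite horizons.
\end{remark}

The second corollary allows every permanent change of $z$ to produce an infinite
loss. It assumes instead that $z$ can be steered on each of a sequence of
bounded intervals.

\begin{corollary}
\label{cor:2}
Let $x_\star$ be a weak maximizer. Let $C,r>0$, let $a=t_0<t_1<\cdots$ tend to
infinity with $t_j-t_{j-1}\le C$, and put $I_j=\,]t_{j-1},t_j]$. Suppose that:
\begin{enumerate}
\item $|g'|\le C$, and there is a curvature bound with $\bar q=0$, all radii
equal to $r$, and $\Psi=C(|u|^2+|v|^2)$;
\item for each $j$ and each unit vector $\xi\in\mathbb{R}^m$ there is an arc
$\eta$ with $\eta(t_{j-1})=\eta(t_j)=0$, $|\eta^\nabla|\le C$ and
$\int_{I_j}(g_x\eta^\rho+g_v\eta^\nabla)\nabla t=\xi$.
\end{enumerate}
Put $W(t)=W_j=\int_{I_j}(|L'|+\max_K\Phi)\nabla\tau$ for $t\in I_j$. Then
\eqref{eq:EL} holds with $\lambda=1$, and
\[
\liminf_{T\to\infty}(\psi\cdot p-q\cdot\zeta_p)(T)\le0
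\]
for every arc $p$ such that $p(a)=0$, $y_p(t)\in K(t)$ and
\begin{equation}
\label{eq:energy}
\int_a^\infty\Bigl[\Phi(t,y_p)
+W\left(|p^\rho|^2+|p^\nabla|^2\right)\Bigr]\nabla t<\infty .
\end{equation}
\end{corollary}

\begin{proof}
If \eqref{eq:EL} holds with $\lambda=0$, then \eqref{eq:parts} applied to $\psi$
and $\eta$ gives $\mu\cdot\xi=0$ for all $\xi$. So $x_\star$ is normal, and
Theorem~\ref{thm:main} gives \eqref{eq:EL} with $\lambda=1$.

Let $d\in\mathcal{M}_T$. Let $D_j$ be the contribution of $I_j$ to $D(d)$, and put
$E_j=\int_{I_j}|e|\nabla t$ and $S_j=\max_{[t_{j-1},t_j]}|Q|$. The oscillation of
$Q$ on $[t_{j-1},t_j]$ is at most $E_j+W_j$. Choose $\xi$ with
$Q(t_j)\cdot\xi=|Q(t_j)|$, and the corresponding $\eta$. By \eqref{eq:parts},
\[
\int_{I_j}Q^\rho\cdot(g_x\eta^\rho+g_v\eta^\nabla)\nabla t
=\int_{I_j}\Bigl[(e^1-\theta L_x)\cdot\eta^\rho
+(e^2-\theta L_v)\cdot\eta^\nabla\Bigr]\nabla t .
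\]
The right-hand side is $O(E_j+W_j)$, and the left-hand side is
$|Q(t_j)|+O(E_j+W_j)$. Thus $S_j\le C_1(E_j+W_j)$, with $C_1$ depending only on
$C$. Evaluating $F_d$ at $se/|e|$, $0<s\le r$, gives
\[
sE_j\le D_j+W_j+C^2s^2S_j .
\]
Fixing $s$ with $C_1C^2s\le1/2$, we obtain $S_j\le C_2(D_j+W_j)$. Since $y_p$ is
bounded and satisfies \eqref{eq:energy}, it follows that
\[
\int_a^\infty|Q^\rho|\Psi(t,\varepsilon y_p)\nabla t
\le C_3\varepsilon^2(1+D(d)),
\]
with $C_3$ independent of $d$ and $\varepsilon$. In \eqref{eq:test}, let
$D(d)\to0$ and then $\varepsilon\downarrow0$. As $T$ is arbitrary, the result
follows.
\end{proof}

\begin{example}
\label{ex}
Let $\mathbb{T}=[1,\infty[$, $n=m=1$, $x_\star\equiv0$ and
\[
g=x+v^2,\qquad L=\dot\phi(t)z+\phi(t)x-z^2,
\]
where $\phi$ is smooth and positive. System \eqref{eq:EL} holds with $\lambda=1$,
$\psi=0$ and $q=-\phi$, and
\[
\mathcal{G}_T(x)=\phi(T)z(T)-\int_1^T\left(\phi\dot x^2+z^2\right)dt .
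\]
Items~1 and~2 of Corollary~\ref{cor:2} hold with $t_j=j+1$, $r=1$, $C=6$ and
$\Phi=w^2$.

We use the following estimate, of the kind introduced by Cass \cite{Cass}.
Suppose that $\mathcal{G}_T(x)\ge\gamma$ for all $T\ge T_0$, where
$\gamma\in\mathbb{R}$, and put $E(T)=\gamma+\int_1^Tz^2dt$. Then $E\le\phi z$, so
$\dot E\ge E^2/\phi^2$ as soon as $E>0$. Hence
\begin{equation}
\label{eq:Cass}
\frac1{E(T)}\ge\int_T^\infty\frac{dt}{\phi^2}
\qquad\text{whenever }T\ge T_0\text{ and }E(T)>0 .
\end{equation}

First let $\phi=t^\alpha$. If $\alpha\le1/2$, then \eqref{eq:Cass} excludes
$\gamma>0$, so $x_\star$ is a weak maximizer. If $\alpha>1/2$, take a smooth
$\zeta$ that vanishes near $t=1$ and equals $t^{-\alpha}$ for $t\ge2$. For small
$\varepsilon>0$, the arc $p=\varepsilon\dot\zeta$ satisfies $y_p\in K$ and
\eqref{eq:energy}, while $-q\zeta_p=\varepsilon$ for $t\ge2$. So
Corollary~\ref{cor:2} rejects $x_\star$, and gives the exact threshold.

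Now let $\beta:\mathbb{R}\to\mathbb{R}$ be smooth, with $0\le\beta\le1$,
$\beta(s)=1$ for $|s|\le1/2$ and $\beta(s)=0$ for $|s|\ge1$. Put $T_k=4^k$,
$k\ge1$, and
\[
\phi(t)=t^{2/5}+t^{3/4}\Bigl(1-\sum_k\beta(t-T_k)\Bigr).
\]
Take $\zeta=t^{-3/4}+t^{-2/5}\sum_k\beta((t-T_k)/2)$ for $t\ge2$, and
$p=\varepsilon\dot\zeta$ as before. Then $\phi\zeta\ge1$ for $t\ge2$. Also
$W=O(t^{3/4})$, and \eqref{eq:energy} holds because $\int_1^\infty t^{-3/2}dt$ and
$\sum_kT_k^{3/4-4/5}$ are finite. By Corollary~\ref{cor:2}, $x_\star$ is not a weak
maximizer. The following tests do not detect this.

\emph{Lines and concave minorants.} If $\liminf\mathcal{G}_T(x)>-\infty$, then
\eqref{eq:Cass} and $\phi\le2t^{3/4}$ give $\int_1^Tz^2dt=O(\sqrt T)$. For an
arbitrary admissible $p$ and $x=\varepsilon p$, we have
$z=\varepsilon\int_1^tp+\varepsilon^2\int_1^t\dot p^2$. If the estimate holds for
two different nonzero values of $\varepsilon$, then it also holds with the
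nondecreasing function $\int_1^t\dot p^2$ in place of $z$, which forces
$p\equiv0$. So for each $p\not\equiv0$,
\[
\liminf_{T\to\infty}\mathcal{G}_T(\varepsilon p)=-\infty
\quad\text{for all but at most one }\varepsilon\ne0 .
\]
Thus $x_\star$ is strictly locally maximal on every line. It is also weakly maximal
for every family of concave minorants of the $\mathcal{G}_T$ that vanish at
$x_\star$, since otherwise a whole segment issuing from $x_\star$ would
overtake it.

\emph{The conditions of Halkin and Khlopin.} Regard $(x,z)$ as the state and $v$
as the control. The maximum principle holds, because $L+\psi v+qg$ is maximal at
$v=0$. Freeze the control $v=0$ and start from the state $(\xi_1,\xi_2)$. Then
$z=\xi_2+\xi_1(t-1)$, and the payoff is
\[
\hat J(\xi;T)=U_T(\xi)-\phi(1)\xi_2,\qquad
U_T(\xi)=\phi(T)z(T)-\int_1^Tz^2dt .
\]
In our sign convention, the condition of \cite[Theorem~4.1]{Khlopin} holds if
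$(\psi(1),q(1))$ is a limit of gradients $\hat J_\xi(\xi^k;T_k)$ with
$\xi^k\to0$ and $\hat J(\xi^k;T_k)\to0$. Let $\xi^k$ maximize $U_{T_k}$. We have
$\phi(T_k)=T_k^{2/5}$, $U_{T_k}(\xi^k)\ge0$ and
\[
\int_1^Tz^2dt\ge\frac{T-1}6\left(z(1)^2+z(T)^2\right).
\]
Hence $\xi^k=O(T_k^{-3/5})$ and $\hat J(\xi^k;T_k)=O(T_k^{-1/5})$. Moreover,
$\hat J_\xi(\xi^k;T_k)=(0,-\phi(1))=(\psi(1),q(1))$. So Khlopin's condition is
satisfied.
\end{example}

% --------------------------------

\end{document}
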